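# Block-Local Training of Parallel Speculative Drafters Costs a Factor of Two in Decoding Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel and semi-autoregressive drafters are usually trained one block at a time, although their speed depends on the total number of decoding rounds. Zhao and Cai showed that one block-local objective, the expected accepted length, can lose a factor $1+1/(3B+9)$ at block size $B$. We determine the worst-case loss of the best possible block-local method: it tends to $2$.

Every learner that fits a block from $M$ target rollouts per prefix, without using data from later prefixes, loses a factor $2-O(\log(MB)/B)$ on some target. Conversely, a block-local learner based on a zero-sum game achieves $2-2/(B+2)+\varepsilon$ with polynomially many rollouts per prefix. A backward value recursion on the same kind of data achieves $1+\varepsilon$, so the gap is caused by locality.

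We also study rules that know the target law exactly for $k$ blocks ahead. For large $B$ they lose at least $3/2-o(1)$ when $k=1$, and the optimal factor is $1+(1+o(1))/(2k)$ as $k$ grows.

## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) samples exactly from a target language model in rounds. Each round verifies a block of $B$ cheaply drafted tokens with one target call. A parallel or semi-autoregressive (semi-AR) drafter sees the whole committed prefix but little of its own block. The place where one round ends therefore determines what the next round can predict.

Zhao and Cai (2026) capture this dependence with the Expected Decoding Rounds (EDR) objective. Its gradient uses a forward recursion for occupancies and a backward recursion for values. To justify the extra work, their Theorem 3 shows that maximizing the expected accepted length of each round can cost a factor $1+1/(3B+9)$.

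**Challenge: ruling out every local objective.** That factor vanishes with $B$, and it concerns a single objective. A better local loss might make the value recursion unnecessary. Moreover, a drafter that restarts in the middle of a round can imitate the remainder of that round. Getting further never hurts in expectation, which limits how badly a well-designed local rule can be misled. We ask:

> *How close to the optimal number of decoding rounds can any block-local training method come?*

**Our contributions.** We work with the drafter class of Zhao and Cai's separation theorem, in which the blocks at different prefixes are free parameters.

- **A lower bound of two.** Every block-local learner loses a factor $2-o(1)$, even with $e^{o(B)}$ rollouts per prefix and full information from earlier prefixes (Theorem 1). Likewise, minimizing any bounded Lipschitz block-local loss to accuracy $e^{-o(B)}$ cannot guarantee a better factor (Corollary 1).
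- **A matching learner.** One block-local learner achieves a factor below $2$ on every target (Theorem 2). Value recursion achieves $1+\varepsilon$ (Proposition 1).
- **A sharp rate for lookahead.** Exact knowledge of the next $k$ blocks leaves a relative loss of about $1/(2k)$, with the constant $1/2$ optimal (Theorem 3).

## 2 Preliminaries

**Targets and drafters.** Let $\mathcal V$ be a finite vocabulary and $K=|\mathcal V|+1$. A target $p$ generates $X=(X_1,\dots,X_L,\texttt{EOS})$ with conditionals $p_t$, where $L\le\bar L$ for a constant $\bar L$.

An *order-$m$ block* is a list $b=(b_1,\dots,b_B)$ of conditional distributions on $\mathcal V\cup\{\texttt{EOS}\}$, where $b_j$ depends on the last $\min\{m,j-1\}$ drafts. An order-$m$ *drafter* $q$ assigns such a block $q(u)$ to every prefix $u$. Parallel drafters have $m=0$, and first-order drafters have $m=1$.

**Decoding rounds.** We use the output-conditioned description of Zhao and Cai (2026, Section 3.1). Sample $X\sim p$ and independent uniform variables $Z_1,Z_2,\dots$ on $(0,1)$. A round that starts after position $n$ with block $b$ *passes the test* at $t\le n+B$ if

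$$Z_t\le \frac{b_{t-n}(X_t\mid X_{n+1:t-1})}{p_t(X_t\mid X_{<t})}.$$

The round ends at $\sigma_n(b)$, the first $t>n$ at which the test fails, $X_t=\texttt{EOS}$, or $t=n+B+1$. It commits all tokens through that position. This reproduces the joint law of the output and the round boundaries. We couple different drafters by giving them the same $(X,Z)$.

Let $\mathcal T^q$ be the number of rounds, and let $\mathrm{OPT}_m(p)$ be the minimum of $\mathbb E[\mathcal T^q]$ over order-$m$ drafters. Clearly $\mathrm{OPT}_m\le\mathrm{OPT}_0$. The mean accepted length is $\mathbb E[L+1]/\mathbb E[\mathcal T^q]$, so every ratio below is also a ratio of mean accepted lengths.

**Learners.** A *rollout from $u$* is a sampled continuation of $u$ up to $\texttt{EOS}$, recorded with the target's full next-token distribution at every position. Each prefix $u$ of positive probability receives an independent set $\mathcal D(u)$ of $M$ independent rollouts. A *learner* maps these sets and a random seed to a drafter $\hat q$. The expectation $\mathbb E[\mathcal T^{\hat q}]$ includes the data and the seed.

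**Definition 1.** A learner is *block-local* if $\hat q(u)$ depends only on $u$, the seed, and the first $B$ positions of the rollouts in $\mathcal D(u)$. It is *forward* if $\hat q(u)$ depends only on $u$, the seed, and the sets $\mathcal D(u')$ for prefixes $u'$ of $u$, including $u$.

Every block-local learner is forward. An objective that sums a per-block loss over prefixes splits into one problem per prefix, and any procedure that solves these problems separately is forward. This covers all the surrogates in Table 1 of Zhao and Cai (2026). It also covers weights computed from earlier blocks and then held fixed, such as occupancies. The value term of EDR falls outside the definition because it evaluates blocks fitted at later prefixes.

## 3 Main Results

Section 3.1 gives the lower bound, and Section 3.2 matches it. Section 3.3 shows that values remove the gap. Section 3.4 treats exact knowledge with finite lookahead. Proofs are in Appendix A.

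### 3.1 A Lower Bound for All Block-Local Objectives

**Theorem 1.** *Let $B\ge2$, $|\mathcal V|\ge B$ and $M\ge1$. For every forward learner, of any order, there is a target $p$ with $L\le B^2$ such that*

$$\mathbb E[\mathcal T^{\hat q}]\ge\Big(2-\frac{504\ln(MB)}{B}\Big)\mathrm{OPT}_0(p).$$

In the construction, every drafter faces a small, unavoidable risk of rejection, but it can choose which token triggers the rejection. Certain tokens are *checkpoints*: restarting just after one makes a long stretch of text predictable. A good drafter arranges to be rejected exactly at checkpoints and spends one round on each.

Rollouts from earlier prefixes do not reveal which tokens are checkpoints. A forward learner's rejection therefore comes before the next checkpoint about half the time. It then faces the same problem again, and so spends two rounds per checkpoint.

The theorem has a consequence that involves no sampling model.

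**Corollary 1.** *Let $B\ge2$, $|\mathcal V|\ge B$ and $0<\varepsilon<1$. For each prefix $u$, let $F_u(b,x)\in[0,1]$ be a loss of an order-$m$ block $b$ on a rollout $x$ from $u$, $1$-Lipschitz in $b$ for the maximum norm. There are a target $p$ and an order-$m$ drafter $q$ such that $q(u)$ minimizes $\mathbb E_xF_u(\cdot,x)$ to within $\varepsilon$ at every prefix of positive probability, and*

$$\mathbb E[\mathcal T^q]\ge\Big(2-C\,\frac{(m+1)\ln K+\ln(1/\varepsilon)}{B}\Big)\mathrm{OPT}_0(p),$$

*where $C$ is a universal constant.*

### 3.2 An Optimal Block-Local Learner

Fix $m$. Let $U(u)$ be the optimal expected number of remaining rounds when a round starts at $u$. Write $U_t=U(X_{\le t})$, with $U_t=0$ for $t>L$. Backward induction gives

$$U(u)=1+\min_b\mathbb E\big[U_{\sigma_n(b)}\mid X_{\le n}=u\big]. \tag{1}$$

The minimum exists by compactness. Let $q^*$ attain it at every prefix, and let $\mathcal F_t$ be generated by $(X_{\le t},Z_{\le t})$.

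**Lemma 1.** *Start $q^*$ after position $n$, and let $C_n^*(t)$ count its rounds that end by position $t$. For every bounded stopping time $\rho\ge n$,*

$$\mathbb E[U_n-U_\rho\mid\mathcal F_n]\ge\mathbb E[C_n^*(\rho)\mid\mathcal F_n].$$

In particular, a block lowers $U$ in expectation by at least the probability that it lasts as long as the optimal block. A local learner does not know the optimal block, but it can compete against all blocks at once. Let $\mathcal B_G$ be the set of order-$m$ blocks whose probabilities are multiples of $1/G$.

**Algorithm 1 (run independently at each prefix $u$).**

1. Attach fresh uniforms to each rollout in $\mathcal D(u)$. Let $\sigma^{(i)}(b)$ be the position at which block $b$ ends on rollout $i$.
2. For $b,b'\in\mathcal B_G$, set $\widehat W(b,b')=\frac1M\sum_i\mathbf 1\{\sigma^{(i)}(b)\ge\sigma^{(i)}(b')\}$.
3. Find a distribution $\mu$ on $\mathcal B_G$ maximizing $\min_{b'}\mathbb E_{b\sim\mu}\widehat W(b,b')$.
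4. Draw $\hat q(u)\sim\mu$.

This learner is block-local. Its output is an ordinary order-$m$ drafter, so inference is unchanged.

**Theorem 2.** *Let $0<\varepsilon\le1$, $G=\lceil16BK/\varepsilon\rceil$ and $M\ge128\,BK^{m+1}\varepsilon^{-2}\ln(18BK/\varepsilon)$. For every target, Algorithm 1 satisfies*

$$\mathbb E[\mathcal T^{\hat q}]\le\Big(2-\frac2{B+2}+\varepsilon\Big)\mathrm{OPT}_m(p).$$

Fix $m$, take $|\mathcal V|=B$, and let $M$ be a sufficiently large fixed power of $B$. The best worst-case ratio, among either block-local or forward learners, then lies between $2-O(\log B/B)$ and $2-1/(B+2)$. Thus the second-order term is also determined, up to a logarithm.

### 3.3 Closing the Gap with Value Functions

Theorem 1 compares a learner with a drafter that knows $p$. The next result shows that a polynomial number of rollouts per prefix contains enough information to match that drafter.

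**Proposition 1.** *For $0<\varepsilon\le1$, there is a learner with $M=\mathrm{poly}(\bar L,B,K^{m+1},1/\varepsilon)$ that achieves $\mathbb E[\mathcal T^{\hat q}]\le(1+\varepsilon)\mathrm{OPT}_m(p)$ on every target with $L\le\bar L$.*

This learner solves the empirical version of (1). The targets in Theorem 1 have $L\le B^2$, so for fixed $m$ and $|\mathcal V|=B$ both results apply with the same $M=\mathrm{poly}(B)$. Passing information backward from later prefixes is therefore worth an asymptotic factor of exactly two.

### 3.4 Exact Target Laws and Finite Lookahead

A rule has *lookahead $H$* if its block at a prefix of length $n$ depends only on that prefix, a seed, and the exact law of $X_{\le n+H}$. Exact minimization of any block-local population loss has lookahead at most $B+1$, provided ties are broken using the same information.

**Example 1.** Let $B\ge3$, $m\le1$ and $J\in\{0,1\}$. The target draws a fair bit $y$ and outputs $y\,a\,y\,a^{B-3}$. It then stops if $y=J$, and otherwise outputs one more $a$ and stops.

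With lookahead $B$, the first block does not depend on $J$. A single round suffices only if $y=J$ and the third draft is accepted. For one value of $J$ this has probability at most $1/4$, so the rule needs at least $7/4$ rounds on average. Drafting $J$ in the third position gives $3/2$. Every such rule thus loses a factor $7/6$, which exceeds $1+1/(3B+9)$ for all $B\ge3$.

**Theorem 3.** *Let $H=k(B+1)$ for an integer $k\ge1$.*

*(a) Let $N\ge6$ be an integer with $(N+1)\lceil N\ln N\rceil+2m\le B\le|\mathcal V|$. For every order-$m$ rule with lookahead $H$, some target satisfies*

$$\mathbb E[\mathcal T^{\hat q}]\ge\Big(1+\frac{1-6/N}{2k}\Big)\mathrm{OPT}_0(p).$$

*(b) For $k\ge2$, some order-$m$ rule with lookahead $H$ satisfies, on every target,*

$$\mathbb E[\mathcal T^{\hat q}]\le\Big(1+\frac1{2(k-1)}\Big)\mathrm{OPT}_m(p).$$

For fixed $m$, large $B$ and small $\varepsilon$, a lookahead of $(1+o(1))B/(2\varepsilon)$ tokens is therefore necessary and sufficient for a factor $1+\varepsilon$. Any method that truncates the value recursion must look at least this far.

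## 4 Related Work

### 4.1 Literature Review

**Speculative decoding.** Yin et al. (2024) analyze rejection counts for autoregressive drafters. Zhao and Cai (2026) treat parallel and semi-AR drafters, and their Theorem 3 is the closest earlier result. Qiang et al. (2026) define per-position rejection floors for order-$m$ drafters and estimate them from several continuations per prefix, as in our data model. Zhang et al. (2026) and Wei et al. (2026) give further methods for optimizing accepted length. We know of no earlier lower bound that applies to all block-local objectives.

**Paging.** Algorithm 1 adapts the *dominating distribution* of Lund, Phillips and Reingold (1999), an idea related to maximal lotteries (Fishburn, 1984). Pabbaraju and Vakilian (2025) proved that it is $2$-competitive for Markov paging. Vakilian (2026) exhibited dominating-distribution algorithms for which $2$ is tight. Our Theorem 1 instead applies to every learner with the stated information. Its source of unavoidable rejection resembles the classical paging instance with $N$ pages and $N-1$ cache slots (Fiat et al., 1991).

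**Parsing and planning.** Lemma 1 is a stochastic counterpart of the optimality of greedy parsing for suffix-closed dictionaries (Cohn and Khazan, 1996). Proposition 1 follows the sparse-sampling argument of Kearns, Mansour and Ng (2002). Ratios of the form $1+O(1/H)$ from planning on fixed windows are familiar in online control (Lin et al., 2012).

### 4.2 Comparison of Guarantees

The table lists worst-case ratios to the optimal round count, for fixed $m$. Below the first row, lower bounds hold for every method of the stated type, and upper bounds for some method of that type.

| Method | Lower bound | Upper bound |
|---|---|---|
| Maximal accepted length, $m=1$ (Zhao and Cai) | $1+\frac1{3B+9}$ | not given |
| Block-local or forward, $M$ rollouts | $2-O\big(\frac{\log(MB)}B\big)$ | $2-\frac2{B+2}+\varepsilon$ |
| Exact law, one block ahead | $\frac32-o(1)$ | $2$ |
| Exact law, $k\ge2$ blocks ahead | $1+\frac{1-o(1)}{2k}$ | $1+\frac1{2(k-1)}$ |
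| Backward value recursion | $1$ | $1+\varepsilon$ |

The upper bound in the third row holds because such a rule can simulate Algorithm 1.

## 5 Conclusion

The best block-local training method needs, in the worst case, asymptotically twice the optimal number of decoding rounds. Information from earlier prefixes does not reduce this factor, whereas value recursion removes it.

Three questions remain open. First, with the exact law of one block, the optimal constant lies between $3/2$ and $2$, and we have not determined it. Second, Algorithm 1 solves an exponentially large game, and we do not know an efficient method with the same guarantee. Third, our results concern worst-case targets and unconstrained drafters, and Theorem 1 is informative only for large $B$. They do not predict the gap for a neural drafter with shared parameters on natural text.

## Appendix A: Proofs

### A.1 Elementary Facts

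**Rejection from a hidden hole.** With target conditional $P$ and draft distribution $\nu$, a test passes with probability

$$\sum_v\min\{P(v),\nu(v)\}\le\nu(\operatorname{supp}P). \tag{2}$$

Write $\beta=1-1/N$. Suppose $P$ is uniform on $[N]\setminus\{h\}$, and call $h$ the *hole*.

- **(H1)** If $h$ is uniform on $[N]$ and independent of $\nu$, the test passes with probability at most $\beta$, by (2).
- **(H2)** If $\nu$ is uniform on $[N]\setminus\{J\}$, the test fails exactly when the output is $J$, whatever the hole.

Both facts persist when the token carries a second, independent uniform coordinate, drafted uniformly in (H2).

If $\Theta$ is geometric on $\{1,2,\dots\}$ with success probability $1/N$, then

$$\mathbb E\beta^{\Theta-1}=\sum_{j\ge1}(1-\beta)\beta^{2(j-1)}=\frac1{1+\beta}. \tag{3}$$

**Rounding.** A block has at most $d=BK^{m+1}$ entries, so $|\mathcal B_G|\le(G+1)^d$. Every block $b$ has a rounding $\bar b\in\mathcal B_G$ within $1/G$ in each entry. At each position, the tests of $b$ and $\bar b$ disagree with probability at most $K/G$. Hence

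$$\Pr\big(\sigma_n(b)\ne\sigma_n(\bar b)\mid\mathcal F_n\big)\le BK/G. \tag{4}$$

### A.2 Proof of Theorem 1

If $B<504\ln(MB)$, the claimed factor is below $1$, and the target that stops immediately suffices. Otherwise set

$$N=\Big\lfloor\frac{B}{36\ln(MB)}\Big\rfloor\ge14,\quad \ell=\lceil N\ln N\rceil,\quad r=\Big\lceil\frac{10\ln(MB)}{\ln N}\Big\rceil,\quad w=r+1,\quad S=4N\ell.$$

Since $2\ell+1\le3N\ln N$ and $w\le12\ln(MB)/\ln N$, we have

$$\beta^\ell\le1/N,\qquad N^r\ge(MB)^{10},\qquad(2\ell+1)w\le B,\qquad Sw\le B^2. \tag{5}$$

**The targets.** A target is specified by *keys* $J_1,\dots,J_S\in[N]$ and a table

$$f=(f_0,\dots,f_\ell):[S]\times[N]^r\to[N]^{\ell+1}.$$

It outputs $S$ cells of $w$ tokens and then stops, so $L=Sw$. Cell $i$ consists of a uniform *tag* $\xi_i\in[N]^r$ followed by a *symbol* $Y_i$, uniform on $[N]\setminus\{h_i\}$. The holes are defined as follows.

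- Cell $i$ is *live* if none of the previous $\ell$ cells is a checkpoint. A live cell has $h_i=f_0(i,\xi_i)$, and it is a *checkpoint* if $Y_i=J_i$.
- If cell $i$ is a checkpoint, the next $\ell$ cells are *frozen*, with $h_{i+j}=f_j(i,\xi_i)$.

Choose all keys and table entries independently and uniformly. Expectations below include this choice. Let $Q$ be the number of checkpoints in $X$.

The first $j$ cells do not depend on $J_j$. So, given $f$, the earlier cells and the earlier keys, the event $Y_j=J_j$ has probability $1/N$. If $2\ell$ consecutive cells contain no checkpoint, the last $\ell$ of them are live. For $i+2\ell\le S$, it follows that

$$\Pr\big(\text{no checkpoint in cells }i+1,\dots,i+2\ell\mid X_{\le iw},J_{\le i},f\big)\le\beta^\ell\le1/N. \tag{6}$$

Splitting the cells into $2N$ groups gives $\mathbb EQ\ge2N\beta\ge N$.

**A drafter that spends one round per checkpoint.** Define a parallel drafter $q^\circ$ that drafts tags uniformly. If the committed prefix contains a checkpoint that freezes cell $i$, then $h_i$ is known, and $q^\circ$ drafts $Y_i$ from its exact conditional. Otherwise it drafts $Y_i$ uniformly on $[N]\setminus\{J_i\}$.

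By (H2), every checkpoint ends a round, and no other live cell causes a rejection. Every frozen cell is then drafted exactly. So each round ends at a checkpoint, ends at $\texttt{EOS}$, or commits $B+1$ ordinary tokens without a checkpoint.

Consider a round starting after $n$, and let $i=\lceil n/w\rceil$. Whether this round exists is determined by the conditioning in (6). By (5), the third outcome requires that cells $i+1,\dots,i+2\ell$ exist and contain no checkpoint. Therefore $\mathbb E\mathcal T^{q^\circ}\le\mathbb EQ+1+\mathbb E\mathcal T^{q^\circ}/N$, which gives

$$\mathbb E\mathcal T^{q^\circ}\le\frac{1+1/N}{\beta}\,\mathbb EQ. \tag{7}$$

**Hiding the future keys.** Now run the learner's drafter. Fix $0\le n<L$ and put $i=\lceil n/w\rceil$. Let $E_n$ be the event that a round starts after $n$. Let $Q_n$ count the checkpoints in cells after $i$ whose symbols this round commits, with $Q_n=0$ outside $E_n$.

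The blocks used up to and including this round depend on the data only through $\mathcal D(X_{\le0}),\dots,\mathcal D(X_{\le n})$. These rollouts and $X$ form $R=M(n+1)+1\le2MB^2$ sequences. Their tags in cells after $i$ are independent and uniform.

Consider a *private experiment* in which each of the $R$ sequences uses its own independent copy of $f(j,\cdot)$ for every $j>i$. Define the learner arbitrarily on data inconsistent with any target. If the $R$ tags are distinct in each cell after $i$, the table entries read have the same law in both experiments. The experiments can thus be coupled to agree except with probability

$$\delta\le S\binom R2N^{-r}\le2B^{-4}. \tag{8}$$

Work in the private experiment. In any of the sequences, call a cell after $i$ *inherited* if it is frozen by a checkpoint among the first $i$ cells. The inherited cells and their holes are determined by those first $i$ cells, $J_{\le i}$, and $f(j,\cdot)$ for $j\le i$.

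Every other cell after $i$, live or frozen, takes its hole from a previously unread coordinate of a private table. Whatever the values of $J_{>i}$, this hole is uniform and independent of all tokens and holes generated before it. The joint law of all tokens and holes therefore does not depend on $J_{>i}$. The next-token distributions recorded in the rollouts are functions of the holes.

Let $\mathcal G$ be generated by the seed, the $M(n+1)$ rollouts, $X_{\le iw}$, $Z_{\le iw}$, $J_{\le i}$, and $f(j,\cdot)$ for $j\le i$. Both $E_n$ and $\hat q(X_{\le n})$ are $\mathcal G$-measurable. We have shown:

1. $J_{>i}$ is independent of $\mathcal G$, $Z$, and the tokens and holes of $X$, taken together.
2. Each non-inherited hole of $X$ after cell $i$ is uniform given $\mathcal G$ and the preceding tokens, holes and uniforms.

**Half a checkpoint per round.** Condition on $\mathcal G$, on the event $E_n$. Let $a$ be the last inherited cell of $X$, or $a=i$ if there is none. Cells $i+1,\dots,a$ are not checkpoints.

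To commit the symbol of cell $a+j$, the round must pass the tests at the symbols of cells $a+1,\dots,a+j-1$. By item 2 and (H1), this has probability at most $\beta^{j-1}$.

By item 1, the indicators $\mathbf 1\{Y_{a+j}=J_{a+j}\}$ are independent Bernoulli$(1/N)$ variables, independent of the end of the round. Extend them to an infinite sequence. The checkpoints after $a$ lie at $a+T_1,a+T_2,\dots$, where $T_1$ is geometric and $T_s\ge T_1+(s-1)\ell$. By (3) and (5),

$$\mathbb E[Q_n\mid\mathcal G]\le\sum_{s\ge1}\mathbb E\beta^{T_s-1}\le\frac1{(1+\beta)(1-\beta^\ell)}\le\frac1{\beta(1+\beta)}=:\lambda.$$

The variable $Q_n-\lambda\mathbf 1_{E_n}$ lies in $[-1,B]$. Returning to the original experiment, we obtain

$$\mathbb EQ_n\le\lambda\Pr(E_n)+(B+1)\delta.$$

If $n<iw$, the round may also commit a checkpoint in cell $i$. Given the target, the data and the past, $Y_i$ is uniform on $N-1$ values, so this adds at most $\Pr(E_n)/(N-1)$.

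Every checkpoint is committed by some round. Summing over $n$ and using $L(B+1)\delta\le1$ gives

$$\mathbb EQ\le\Big(\lambda+\frac1{N-1}\Big)\mathbb E\mathcal T^{\hat q}+1. \tag{9}$$

**The ratio.** Put $x=1/N$. Then $\mathbb EQ-1\ge\beta\,\mathbb EQ$ and $\lambda+\frac1{N-1}\le\frac{1+2x}{\beta(2-x)}$. Combining (7) and (9),

$$\frac{\mathbb E\mathcal T^{\hat q}}{\mathbb E\mathcal T^{q^\circ}}\ge\frac{(1-x)^3(2-x)}{(1+x)(1+2x)}\ge2-\frac{13}N\ge2-\frac{504\ln(MB)}B.$$

The last step uses $N\ge\frac{13}{14}\cdot\frac{B}{36\ln(MB)}$. Since the inequality holds between averages over $(J,f)$, it holds for some fixed $(J,f)$. For that target, $\mathbb E\mathcal T^{q^\circ}\ge\mathrm{OPT}_0(p)$. ∎

### A.3 Proof of Corollary 1

Let $G=\lceil3/\varepsilon\rceil$. At each $u$, choose the block in $\mathcal B_G$ with the smallest average loss on $\mathcal D(u)$. This learner is forward.

A target with $L\le B^2$ has at most $K^{B^2}$ prefixes. By Hoeffding's inequality, all the empirical losses are within $\varepsilon/3$ of their means, except with probability

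$$2K^{B^2}(G+1)^de^{-2M\varepsilon^2/9}.$$

Since $B<K$, this is at most $B^{-4}$ for some $M$ with $\ln(MB)=O\big((m+1)\ln K+\ln(1/\varepsilon)\big)$. Outside the exceptional event, every chosen block has excess loss at most $2\varepsilon/3+1/G\le\varepsilon$.

Take the target from Theorem 1. The exceptional event contributes at most $(B^2+1)B^{-4}\le\mathrm{OPT}_0(p)/B$ to $\mathbb E\mathcal T^{\hat q}$. Some outcome of the data outside that event therefore yields the required drafter. ∎

### A.4 Proof of Lemma 1

We use backward induction on $n$. The claim is trivial for $n>\bar L$. Assume it for every $s>n$. In particular,

$$\mathbb E[U_{\rho'}\mid\mathcal F_s]\le U_s\quad\text{for all }s>n\text{ and bounded stopping times }\rho'\ge s. \tag{10}$$

Let $T^*$ be the total number of rounds of $q^*$ started after $n$. We claim that, for every $t\ge n$,

$$U_t\le\mathbb E[T^*-C_n^*(t)\mid\mathcal F_t]. \tag{11}$$

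Equality holds if a round starts after $t$ or generation has ended. Otherwise a round is in progress, and it ends at some $\sigma>t$. The right side of (11) is then $1+\mathbb E[U_\sigma\mid\mathcal F_t]$.

Form a block $b'$ from the unused components of the current block. Fix any context tokens at positions up to $t$ to their realized values, and pad the block arbitrarily to length $B$. Then $b'$ has order $m$ and faces the same tests before $\sigma$, so $\sigma_t(b')\ge\sigma$. By (1), and by (10) on each event $\{\sigma=s\}$,

$$U_t\le1+\mathbb E[U_{\sigma_t(b')}\mid\mathcal F_t]\le1+\mathbb E[U_\sigma\mid\mathcal F_t].$$

This proves (11). Multiply it by $\mathbf 1\{\rho=t\}$, sum over $t$, and use $\mathbb E[T^*\mid\mathcal F_n]=U_n$. ∎

### A.5 Proof of Theorem 2

Fix a prefix $u$ of length $n$. Put $\gamma=\frac{B+2}{2(B+1)}$ and $\eta=\varepsilon/16$.

Draw $b,b'$ independently from any distribution on $\mathcal B_G$. On each rollout, their end positions are independent and identically distributed on at most $B+1$ values. They tie with probability at least $1/(B+1)$, so $\mathbb E\widehat W(b,b')\ge\gamma$. By von Neumann's minimax theorem, the distribution in Algorithm 1 satisfies

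$$\mathbb E_{b\sim\mu}\widehat W(b,b')\ge\gamma\quad\text{for every }b'\in\mathcal B_G.$$

Let $W(b,b')=\Pr(\sigma_n(b)\ge\sigma_n(b')\mid X_{\le n}=u)$, and let $\bar b$ be a rounding of $q^*(u)$. The maximal inequality for averages of independent $[0,1]$-valued variables gives

$$\mathbb E\max_{b\in\mathcal B_G}\big(\widehat W(b,\bar b)-W(b,\bar b)\big)\le\sqrt{\frac{d\ln(G+1)}{2M}}\le\eta.$$

Together with (4), this yields $\mathbb E\,W(\hat q(u),q^*(u))\ge\gamma-2\eta$. Apply Lemma 1 with $\rho=\sigma_n(b)$ for each value $b$ of $\hat q(u)$. A round from $u$ then lowers $U$ by at least $\gamma-2\eta$ in expectation.

Whether a round starts at $u$ is independent of the data and random choices at $u$. The decreases in $U$ over all rounds sum to $U(\emptyset)=\mathrm{OPT}_m(p)$. Hence

$$\mathrm{OPT}_m(p)\ge(\gamma-2\eta)\,\mathbb E\mathcal T^{\hat q}.$$

Since $\gamma\ge1/2$ and $\varepsilon\le1$, we have $1/(\gamma-2\eta)\le1/\gamma+\varepsilon=2-\frac2{B+2}+\varepsilon$. ∎

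### A.6 Proof of Proposition 1

Put $\Lambda=\bar L+1$, $\eta=\varepsilon/(20\Lambda^2)$ and $G=\lceil BK/\eta\rceil$. Attach uniforms to the rollouts $x^{(i)}\in\mathcal D(u)$ as in Algorithm 1. Set $\widehat U=0$ on completed sequences, and define

$$\widehat U(u)=1+\min_{b\in\mathcal B_G}\frac1M\sum_{i=1}^M\widehat U\big(x^{(i)}_{\le\sigma^{(i)}(b)}\big).$$

Let $\hat q(u)$ be a minimizer.

Consider the same averages with $U$ in place of $\widehat U$. Since $0\le U\le\Lambda$, all of them are within $\eta\Lambda$ of their means, except with probability $2K^{\Lambda}(G+1)^de^{-2M\eta^2}$. A polynomial $M$ makes this at most $\varepsilon/(2\Lambda)$.

Outside this exceptional event, each step of the recursion adds at most $\eta\Lambda$ of sampling error and, by (4), at most $\eta\Lambda$ of rounding error. Thus $|\widehat U-U|\le2\eta\Lambda^2$ everywhere. Conditionally on such data,

$$1+\mathbb E\big[U_{\sigma_n(\hat q(u))}\mid X_{\le n}=u\big]\le U(u)+5\eta\Lambda^2=U(u)+\varepsilon/4.$$

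Each round therefore lowers $U$ by at least $1-\varepsilon/4$ in expectation, and the expected round count is at most $(1+\varepsilon/2)\mathrm{OPT}_m(p)$. The exceptional event adds at most $\varepsilon/2\le\varepsilon\,\mathrm{OPT}_m(p)/2$. ∎

### A.7 Proof of Theorem 3

Write $D=B+1$.

**Part (a): the targets.** Let $\ell=\lceil N\ln N\rceil$. Tokens are pairs (symbol, tag) in $[N]^2$, which fits in the vocabulary because $N^2\le B$. Every tag is fresh and uniform. Put

$$e_g=g(kD+1),\qquad z_g=e_{g-1}+D-m-g\ell.$$

The output has $N$ stages followed by $\texttt{EOS}$. Stage $g$ occupies positions $e_{g-1}+1,\dots,e_g$ and has its own keys $J_1,\dots,J_\ell\in[N]$. Its symbols are as follows.

- The $\ell$ positions ending at $z_g-m$ list independent uniform holes $h_1,\dots,h_\ell$.
- For $j\le\ell$, position $z_g+j$ has symbol $Y_j$, uniform on $[N]\setminus\{h_j\}$.
- Let $\theta$ be the first $j$ with $Y_j=J_j$, or $\ell$ if there is none. Put $c_g=z_g+\theta+(k-1)D$. The symbol at $e_g$ copies the tag at $c_g$.
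- All other symbols equal $1$.

The hypothesis on $B$ gives $z_g-m-\ell\ge e_{g-1}$, so the holes lie inside the stage. With $c_0=0$, direct calculation gives

$$m<e_g-c_g\le m+g\ell\le B,\qquad z_g+\ell\le c_{g-1}+D. \tag{12}$$

**A drafter with $k$ rounds per stage.** Use the exact target conditional at every position where the committed prefix determines it. If the prefix does not contain a stage's holes, draft $Y_j$ uniformly on $[N]\setminus\{J_j\}$, with a uniform tag, for $j<\ell$. For $j=\ell$, draft $\texttt{EOS}$, which forces a rejection. Fill the remaining positions arbitrarily. This drafter is parallel.

By (H2) and (12), the round starting after $c_{g-1}$ ends at $z_g+\theta$. The next $k-1$ rounds have full length and reach $c_g$, where the tag to be copied is known. One further round after $c_N$ reaches $\texttt{EOS}$. Hence $\mathrm{OPT}_0\le Nk+1$ for every choice of keys.

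**The cost of limited lookahead.** Choose all keys independently and uniformly. Fix a stage $g$, and let $s$ be the rule's first round end after $e_{g-1}$, so that $s<e_g$.

That round and all earlier ones use only the law of $X_{<e_g}$, which does not depend on the keys of stage $g$. Thus $\theta$ is independent of $s$, and it is geometric, truncated at $\ell$.

In that round, the draft distribution at $z_g+j$ reads no token of the hole list, because $m$ positions separate the list from $Y_1$. Reveal each $h_j$ only when testing position $z_g+j$. Then (H1) gives $\Pr(s\ge z_g+j)\le\beta^{j-1}$. By (3),

$$\Pr(s\ge z_g+\theta)\le\frac1{1+\beta}+\beta^\ell\le\frac12+\frac3{2N}. \tag{13}$$

Next consider the round that commits position $c_g$. Condition on the keys, the seed, $Z_{<c_g}$, and all of $X_{<e_g}$ except the tag at $c_g$. That tag remains uniform. If the round's block extends to $e_g$, its draft distribution there is determined by the conditioning, since $e_g-c_g>m$. By (2), it passes the test at $e_g$ with probability at most $1/N$. So some round ends in $[c_g,e_g]$ with probability at least $1-1/N$.

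Every stage contains at least $k$ round ends, since rounds have length at most $D$. Suppose that $s<z_g+\theta$ and that some round ends in $[c_g,e_g]$. These two ends are more than $(k-1)D$ apart, so the stage contains at least $k+1$ ends. By (13), this happens with probability at least $\frac12-\frac5{2N}$.

Counting also the round end at $\texttt{EOS}$, some choice of keys gives $\mathbb E\mathcal T^{\hat q}\ge Nk+1+(N-5)/2$. Finally,

$$\frac{N-5}{2(Nk+1)}\ge\frac{1-6/N}{2k}.$$

**Part (b).** Put $\Delta=(k-1)D$. Phase $g\ge0$ consists of the rounds that start after a position in $[g\Delta,(g+1)\Delta)$. A *plan* for this phase assigns an order-$m$ block to every prefix with length in that range.

Let $\rho_g$ be the first round end at or after $\min\{g\Delta,L+1\}$, with $\rho_0=0$. Condition on the plans already drawn for earlier phases. For a plan $\pi$, let $C_\pi$ be the number of rounds in phase $g$, and let $\rho(\pi)$ be the resulting value of $\rho_{g+1}$. Define

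$$\Gamma(\pi,\pi')=\mathbb EC_\pi-\mathbb EC_{\pi'}+\Pr\big(\rho(\pi)<\rho(\pi')\big).$$

All rounds of the phase end by $g\Delta+H$. Therefore $\Gamma$ is determined by the law of $X_{\le g\Delta+H}$, which the rule knows at every prefix in the phase.

Plans form a compact set, and $\Gamma$ is continuous by the argument for (4). Two plans can end the phase at different positions only if $L\ge(g+1)\Delta$. Hence

$$\Gamma(\pi,\pi')+\Gamma(\pi',\pi)\le\alpha_g:=\Pr\big(L\ge(g+1)\Delta\big).$$

Any mixed strategy played against itself thus has expected payoff at most $\alpha_g/2$. A zero-sum game with continuous payoff on compact metric strategy sets has a value and optimal mixed strategies (Glicksberg, 1952). So some distribution $\mu$ satisfies $\mathbb E_{\pi\sim\mu}\Gamma(\pi,\pi')\le\alpha_g/2$ for every $\pi'$. The rule uses its seed to draw the phase's plan from $\mu$.

Let $\pi^*$ be the plan given by $q^*$. All of its rounds in the phase, except possibly the last, end by $\rho(\pi)$. Lemma 1, applied on each event $\{\rho_g=n\}$, gives

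$$\mathbb E\big[U_{\rho_g}-U_{\rho(\pi)}\big]\ge\mathbb EC_{\pi^*}-\Pr\big(\rho(\pi)<\rho(\pi^*)\big)=\mathbb EC_\pi-\Gamma(\pi,\pi^*).$$

Average over the plans and sum over the phases to obtain

$$\mathbb E\mathcal T^{\hat q}\le\mathrm{OPT}_m(p)+\frac12\sum_{g\ge0}\alpha_g\le\mathrm{OPT}_m(p)+\frac{\mathbb EL}{2(k-1)D}.$$

Since $\mathrm{OPT}_m(p)\ge\mathbb EL/D$, the claim follows. ∎
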